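\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}

\title{Relaxation Is Not Enough:\\ Simultaneous Distributed Estimation Can Cycle Forever}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nodes that observe correlated signals and broadcast only low-dimensional linear embeddings of them. The distributed adaptive node-specific signal estimation (DANSE) algorithm reaches the centralized estimators when the nodes update in turns. For simultaneous updates, Bertrand and Moonen proposed in 2010 that each node take a small step toward its best response. This algorithm, rS-DANSE, converges in simulations, but its convergence has remained unproved. We show that it can fail. On an open set of nonsingular problems, and for every step size sequence in $(0,1)$ that is eventually small, an open set of initializations keeps every node bounded away from the optimum forever. Failure can also occur from the nodes' locally optimal filters. The construction uses residualization and separated time scales, with a triangular structure as in cordial learning. We also prove that rS-DANSE always converges with two nodes, and that a residualized gain correction gives global linear convergence with any number of nodes.
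\end{abstract}

\noindent\textbf{Keywords:} Distributed Estimation, DANSE, Sensor Networks, Learning in Games, Limit Cycles

\section{Introduction}

Devices that sense the same scene can each improve their estimates by using what the others measure. Bandwidth seldom allows them to exchange the measurements themselves. Each device therefore broadcasts a short embedding of its signals and learns how to combine the embeddings it receives. The best embedding for one device depends on the embeddings of the others, so the devices are playing a game.

The standard algorithm for the linear version of this game is DANSE \citep{BM10a}. An updating node solves a least-squares problem over its own channels and the received embeddings. The coefficients of its own channels become its new embedding. Two typical applications are the following:

\textbf{Binaural Hearing Aids:} Each ear has a few microphones and needs the speech as it arrives at that ear. The wireless link carries one audio stream in each direction.

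\textbf{Acoustic Sensor Networks:} Many microphone arrays are scattered in a room. Each array enhances its own version of a common source, and no fusion center is available.

If the nodes update one at a time, DANSE converges to the estimators that a fusion center would compute. Taking turns is slow in a large network, because each turn requires a fresh batch of samples. If all nodes update together, they can overshoot and oscillate. \citet{BM10b} therefore proposed relaxation, in which each node moves only a fraction $\alpha_t$ of the way toward its best response. They proved convergence for a version called rS-DANSE$^+$, where every node solves an additional optimization problem in each iteration. For the plain relaxed algorithm, rS-DANSE, their evidence was simulations. To our knowledge, it has since remained open whether small or vanishing steps make rS-DANSE converge.

Our goal is to settle this question. There are good reasons to expect a positive answer. The nodes effectively minimize a common loss, the only fixed point is the optimum, and the optimum is locally stable.

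We show that the answer is negative. The small-step limit of rS-DANSE can have an attracting periodic orbit, so the failure is not caused by overshooting. The information in a broadcast does not depend on its sign, but the relaxed update does. A node whose filter has the wrong sign increases the common loss as it approaches its best response. We build a network in which one node has the wrong sign permanently, because its best response rotates as fast as it follows.

Our use of a triangular structure follows cordial learning \citep{SB26}, which has the same architecture of embedding and coordination layers. There, regressing one set of signals out of another (residualization) and separating the time scales make the game triangular, so that it can be analyzed one block at a time. We use two analogous operations to design a game. Residualization turns the broadcast of a helper node into a constraint on the direction in which another node moves. A hierarchy of time scales then reduces the stability of the whole network to that of a $3\times3$ matrix.

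\section{Previous Work}

Our work belongs to the literature on distributed signal fusion. A two-node algorithm for hearing aids was analyzed by \citet{Doclo09}. \citet{BM10a} proved that sequential DANSE converges for any number of nodes. Later extensions cover general topologies \citep{Szurley17,Didier25} and other objectives \citep{MB22}. Their guarantees concern nodes that update in turns.

The closest work is \citet{BM10b}, which introduced the simultaneous algorithms. It observed that unrelaxed updates need not converge, and proved that rS-DANSE$^+$ converges when $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. Relaxation has since been the accepted remedy for limit cycles \citep[see, e.g.,][]{Didier23}. Our cycle survives arbitrarily strong relaxation, so the extra step of rS-DANSE$^+$ cannot simply be dropped.

Cordial learning \citep{SB26} trains the coordination layers more slowly than the embeddings. It converges to a global optimum if each agent's locally optimal embedding contains what the other agents need. That work does not consider DANSE. In rS-DANSE the order of the time scales is reversed, since the coordination weights are optimized at once and the embeddings move slowly.

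Cycling in games goes back to \citet{Shapley64}. With $\alpha_t=1/(t+1)$, rS-DANSE averages past best responses, as fictitious play does. Fictitious play converges in finite games with identical interests \citep{MS96}. That theorem does not apply here, because the loss is neither linear nor convex in a node's embedding once the coordination weights are optimized.

We also use three classical ideas: partialling out regressors \citep{FW33}, singular perturbations \citep{KKO86}, and the degree modulo two \citep{Milnor65}. We include the short arguments that we need.

\section{Problem Formulation}

We consider a fully connected network of $N$ nodes. Node $k$ observes a zero-mean random vector $y_k\in\R^{m_k}$ and wants to estimate $d_k\in\R^Q$, where $Q\le m_k$. Let $y\in\R^m$ stack $y_1,\ldots,y_N$. We make the standard assumption of DANSE.

\begin{assum}\label{as:main}
The covariance $R=\mathbb{E}\{yy^T\}$ is positive definite. There are a random vector $d\in\R^Q$ with finite second moments and invertible matrices $\Theta_k$ such that $d_k=\Theta_k^Td$ for all $k$.
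\end{assum}

Node $k$ holds a filter $W_k\in\R^{m_k\times Q}$ and broadcasts the embedding $W_k^Ty_k$. Its best response $F_k(W)$ is the optimal $V$ in
\begin{equation}\label{eq:ls}
\min_{V,\{\Lambda_l\}}\ \mathbb{E}\Big\{\Big\|d_k-V^Ty_k-\sum_{l\ne k}\Lambda_l^TW_l^Ty_l\Big\|^2\Big\}.
\end{equation}
As is usual in the analysis of DANSE, node $k$ knows the second moments in \eqref{eq:ls} exactly.

\subsection{Quadratic Model}

The problem \eqref{eq:ls} depends on each $W_l$ only through its column space. Replacing $W_k$ by $W_k\Theta_k^{-1}$, we may therefore assume that $d_k=d$ for all $k$. The centralized filter is $W^*=R^{-1}\mathbb{E}\{yd^T\}$. The excess mean-squared error of a network-wide filter $X\in\R^{m\times Q}$ is
\[
\cE(X)=\|X-W^*\|_R^2,\qquad\text{where }\langle X,Y\rangle_R=\Tr(X^TRY).
\]
The filters that node $k$ can implement form the subspace
\[
\cS_k(W)=\{X:\ X_l\in W_l\R^{Q\times Q}\text{ for all }l\ne k\}.
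\]
Let $\cS_0(W)$ be the subspace in which this restriction holds for all $l$. These are the filters that use only the broadcasts. For $k=0,\ldots,N$, let $X^k$ be the $R$-orthogonal projection of $W^*$ on $\cS_k(W)$, and let $L_k(W)=\cE(X^k)$. For $k\ge1$, the best response $F_k(W)$ is the $k$-th block of $X^k$, and $L_k(W)$ is the smallest excess error that node $k$ can achieve.

Let $E_k$ keep the $k$-th block of a filter and set the other blocks to zero. We have $(I-E_k)(X^k-X^0)\in\cS_0$, $X^0-W^*\perp\cS_0$ and $X^k-W^*\perp\cS_k$. Hence
\begin{equation}\label{eq:descent}
\langle X^0-W^*,E_k(X^k-X^0)\rangle_R=\langle X^0-W^*,X^k-X^0\rangle_R=-\|X^k-X^0\|_R^2 .
\end{equation}

For $Q=1$ we write $w$ in place of $W$, and we call $(R,w^*)$ an instance. Up to an additive constant, every strictly convex quadratic function on $\R^m$ is the $\cE$ of an instance: take $y\sim\mathcal N(0,R)$ and $d=w^{*T}y$.

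\section{Relaxed Simultaneous Algorithm and Performance}

Algorithm~\ref{alg} is the rS-DANSE algorithm of \citet{BM10b}.

\begin{algorithm}[h]
\caption{Relaxed Simultaneous DANSE}\label{alg}
\textbf{Initialization:} Choose filters $W_k(0)$ and step sizes $\alpha_t\in(0,1]$.

\textbf{For $t=0,1,\ldots$, every node $k$ does the following:}
\begin{enumerate}
\item \textbf{Communication:} Broadcast $W_k(t)^Ty_k$.
\item \textbf{Best Response:} Solve \eqref{eq:ls} to obtain $F_k(W(t))$ and the coordination weights.
\item \textbf{Update $W_k$:}
\begin{equation}\label{eq:update}
W_k(t+1)=(1-\alpha_t)W_k(t)+\alpha_tF_k(W(t)).
\end{equation}
\end{enumerate}
\textbf{End}
\end{algorithm}

Our main theorem shows that neither small constant steps nor vanishing steps guarantee convergence.

\begin{thm}\label{thm:main}
There is an $N_0$ such that for every $N\ge N_0$ there are constants $\bar\alpha,c_0>0$ and a nonempty open set of instances with the following properties. The instances have $N$ nodes, $Q=1$, at most six channels per node, $R\succ0$, and $w_k^*\neq0$ for all $k$. For each of them, and for every sequence $\alpha_t\in(0,1)$ with $\limsup_t\alpha_t<\bar\alpha$, there is a nonempty open set of initializations from which Algorithm~\ref{alg} satisfies
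\begin{equation}\label{eq:fail}
\liminf_{t\to\infty}\ \min_{k\ge1}L_k(w(t))\ge c_0 .
\end{equation}
If also $\sum_t\alpha_t=\infty$, then $w(t)$ has no limit.
\end{thm}

With $d=w^{*T}y$, the centralized error is zero, so rS-DANSE does not even achieve a finite approximation ratio. DANSE is often stated for complex signals. A real instance with a real initialization is a special case, so the negative answer carries over.

The failure does not require an artificial starting point. A natural initialization is the filter that each node would use in isolation.

\begin{cor}\label{cor:local}
Let $\bar\alpha,c_0$ be the constants of Theorem~\ref{thm:main} for $N=N_0$. For every sequence $\alpha_t\in(0,1)$ with $\limsup_t\alpha_t<\bar\alpha$, there is an instance with $R\succ0$ in which \eqref{eq:fail} holds from the initialization $w_k(0)=R_{kk}^{-1}\mathbb{E}\{y_kd\}$.
\end{cor}

A full step from $w=0$ produces exactly these local filters. Corollary~\ref{cor:local} therefore also covers the schedule $\alpha_t=1/(t+1)$ in a network that starts out silent.

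We complement these results with two guarantees. The first shows that two nodes never cycle.

\begin{prop}\label{prop:two}
Let Assumption~\ref{as:main} hold with $N=2$, and let $\varrho<1$ be the largest canonical correlation between $y_1$ and $y_2$. There is a norm in which Algorithm~\ref{alg} satisfies
\[
\|W(t+1)-W^*\|\le\big(1-(1-\varrho)\alpha_t\big)\|W(t)-W^*\|.
\]
Hence it converges from every initialization if $\sum_t\alpha_t=\infty$.
\end{prop}

The second repairs the algorithm. Let $S_k$ be the covariance of $y_k$ after the received embeddings are regressed out. Node $k$ already computes $S_k$ if it solves \eqref{eq:ls} by block elimination. Replace \eqref{eq:update} by
\begin{equation}\label{eq:repair}
W_k\leftarrow(1-\alpha_t)W_k\Gamma_k+\alpha_tF_k(W),\qquad
\Gamma_k=(W_k^TS_kW_k)^{\dagger}W_k^TS_kF_k(W).
\end{equation}
We will see that $W_k\Gamma_k=X_k^0$. Thus \eqref{eq:repair} is the rS-DANSE$^+$ update of \citet{BM10b}, with the extra optimization reduced to a $Q\times Q$ system. Its convergence with vanishing steps is their result. We add an explicit rate that also holds for constant steps.

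\begin{prop}\label{prop:repair}
Let Assumption~\ref{as:main} hold. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $R$ after each $y_k$ is whitened. If $\alpha_t\le\mu_{\min}/\mu_{\max}$, then \eqref{eq:repair} satisfies $\cE(W(t+1))\le(1-\alpha_t\mu_{\min})\,\cE(W(t))$.
\end{prop}

\section{Stability Analysis}

In this section we construct the cycle behind Theorem~\ref{thm:main}. Throughout, $Q=1$. We study the small-step limit of Algorithm~\ref{alg}, and we temporarily give each node its own rate $n_k>0$:
\begin{equation}\label{eq:flow}
\dot w_k=n_k\big(F_k(w)-w_k\big).
\end{equation}
Write $X_k^0=\gamma_kw_k$. The envelope theorem and \eqref{eq:descent} give
\[
\frac{d}{dt}L_0(w)=-2\sum_{k=1}^Nn_k\gamma_k\|X^k-X^0\|_R^2 .
\]
This identity guides the construction. A node with $\gamma_k<0$ raises the loss, and it can offset the progress of all the others.

We also temporarily allow $\cE$ to be any nonnegative quadratic function. We call $w$ \emph{regular} if all its blocks are nonzero and $\cE$ is strictly convex on every $\cS_k(w)$. Near a regular point, $F$ is a smooth function of $w$ and of the coefficients of $\cE$. A matrix is \emph{Hurwitz} if all its eigenvalues have negative real parts.

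In our examples, each block consists of real coordinates and complex coordinates. A complex coordinate is shorthand for two real channels, and all gains are real. The function $\cE$ will be invariant under the rotations that multiply all complex coordinates by a common $e^{\ii\theta}$. The field \eqref{eq:flow} then commutes with rotations. Let $\Omega$ be their generator. This skew-symmetric map multiplies the complex coordinates by $\ii$ and the real ones by zero.

\begin{defn}
A \emph{stable wave} of a smooth field $f$ that commutes with rotations is a point $w$ with two properties. First, $f(w)=\omega\Omega w\ne0$ for some real $\omega$. Second, $Df(w)-\omega\Omega$ has a simple eigenvalue $0$, and all its other eigenvalues have negative real parts. For the field \eqref{eq:flow}, we also require $w$ to be regular.
\end{defn}

The eigenvector of the zero eigenvalue is $\Omega w$. The second property says that the field induced on the quotient by rotations has an equilibrium with a Hurwitz Jacobian. By the implicit function theorem, stable waves persist under $C^1$-small perturbations that commute with rotations.

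The first lemma shows that the optimum is locally stable. We will apply it to a subnetwork of helper nodes.

\begin{lem}\label{lem:local}
Let $\cE$ be strictly convex, and let all blocks of its minimizer $w^*$ be nonzero. Then $F(w^*)=w^*$, and $DF(w^*)-I$ is Hurwitz.
\end{lem}

\begin{proof}
Let $P_k(w)$ be the $R$-orthogonal projection on $\cS_k(w)$. Since $w\in\cS_k(w)$, we have $X^k=w-P_k(w)(w-w^*)$. Hence $F(w^*)=w^*$ and
\[
DF(w^*)-I=-\sum_{k=1}^NE_kP_k ,
\]
with all projections evaluated at $w^*$. This map equals $-I$ on $\cS_0$. The range of $(I-E_k)P_k$ lies in $\cS_0$, so the map induced on $\R^m/\cS_0\cong\cS_0^\perp$ is $-\sum_k(P_k-P_0)$. It is self-adjoint, and it is negative definite because $\cS_1,\ldots,\cS_N$ span $\R^m$.
\end{proof}

Next we describe the core of the example, which has two nodes. Node 1 has coordinates $(A,B)\in\R\times\C$, node 2 has a coordinate $C\in\C$, and the loss is
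\[
\cE_0=(A-1)^2+|B+C|^2 .
\]
We write their filters as $w_1=(a,b)$ and $w_2=c$, where
\[
c=re^{\ii\theta},\qquad b=aq(s-\ii)e^{\ii\theta},\qquad a,q,r>0,\quad s\in\R .
\]
Consider minimizing $\cE_0$ over $(A,B)\in\R w_1$ and $C\in\R w_2$. The best $C$ cancels the component of $B$ along $c$, which leaves $(A-1)^2+A^2q^2$. The minimizer is therefore
\begin{equation}\label{eq:coarse}
A_0=\frac1{1+q^2},\qquad B_0=(s-\ii)\zeta,\qquad C_0=-s\zeta,\qquad\text{where }\zeta=A_0qe^{\ii\theta}.
\end{equation}
Its residual is $B_0+C_0=-\ii\zeta$.

Suppose that node $j$ starts from \eqref{eq:coarse}, changes only its own block, and may move its complex coordinate only along the line $\R\lambda_j\zeta$, where
\[
\lambda_1=8+\ii,\qquad\lambda_2=1+\ii .
\]
Its best move is the projection of $\ii\zeta$ on that line, namely $\lambda_j\zeta\operatorname{Im}(\lambda_j)/|\lambda_j|^2$. The responses would then be
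\begin{equation}\label{eq:ideal}
F_1^{\circ}=\Big(1,\ B_0+\frac{8+\ii}{65}\,\zeta\Big),\qquad F_2^{\circ}=C_0+\frac{1+\ii}{2}\,\zeta .
\end{equation}
These constrained responses produce a cycle.

\begin{lem}\label{lem:core}
The field $\dot w_1=\frac{133}{5}(F_1^\circ-w_1)$, $\dot w_2=F_2^\circ-w_2$ has a stable wave.
\end{lem}

\begin{proof}
The equation $\dot a=\frac{133}{5}(1-a)$ is autonomous and contributes one negative eigenvalue. We may therefore restrict to $a=1$. The imaginary part of $e^{-\ii\theta}\dot c$ gives $\dot\theta=\omega$, where $\omega=A_0q/(2r)$. Its real part, together with the real and imaginary parts of $e^{-\ii\theta}\dot b$, gives
\begin{align*}
\dot s&=\tfrac{133}{5}A_0\,\tfrac{8+s}{65}-\omega(1+s^2),\\
\dot q/q&=\tfrac{133}{5}\big(\tfrac{64}{65}A_0-1\big)+\omega s,\\
\dot r/r&=\omega(1-2s)-1 .
\end{align*}
Take $s=\frac13$, $q^2=\frac3{130}$ and $r=A_0q/6$. Then $A_0=\frac{130}{133}$, $\frac{133}5A_0=26$ and $\omega=3$. The three right-hand sides are $\frac{10}3-\frac{10}3$, $\frac{128}5-\frac{133}5+1$ and $1-1$, so they all vanish.

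At this point,
\[
\frac{\partial\log A_0}{\partial\log q}=-2(1-A_0)=-\frac6{133},\qquad
\frac{\partial\log\omega}{\partial\log q}=\frac{127}{133},\qquad
\frac{\partial\log\omega}{\partial\log r}=-1 .
\]
The Jacobian in the coordinates $(s,\log q,\log r)$ is thus
\[
\begin{pmatrix}
-8/5&-10/3&10/3\\
3&-1/5&-1\\
-6&127/133&-1
\end{pmatrix}.
\]
Its characteristic polynomial is $x^3+p_1x^2+p_2x+p_3$, with
\[
p_1=\tfrac{14}5,\qquad p_2=\tfrac{258}{25}+\tfrac{108}5+\tfrac{768}{665}>33,\qquad p_3=30-\tfrac{12306}{3325}\in(26,27).
\]
All coefficients are positive and $p_1p_2>p_3$. By the Routh--Hurwitz criterion, the matrix is Hurwitz.
\end{proof}

On this wave the gain of node 2 is $C_0/c=-2$, so node 2 has the wrong sign at all times.

By Proposition~\ref{prop:two}, we cannot expect two true DANSE nodes to behave in this way. The next lemma enforces the constraints with three helper nodes. Any move of node $j\in\{1,2\}$ lets in a strong interference. Regressing out the broadcast of a helper cancels this interference, but only for moves along the line $\R\lambda_j\zeta$.

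\begin{lem}\label{lem:five}
There are a nonnegative rotation-invariant quadratic $\cE$ on five nodes, with at most five channels per node, and positive integer rates $n_1,\ldots,n_5$, such that \eqref{eq:flow} has a stable wave. On this wave, $w_1$ and $w_2$ have nonzero complex coordinates.
\end{lem}

\begin{proof}
Add nodes 3 and 4 with coordinates $G_1\in\C$ and $G_2\in\C$, and node 5 with coordinates $(H_0,H_1,H_2)\in\R\times\C^2$. For $\kappa>0$, let
\begin{multline*}
\cE=\cE_0+\frac1\kappa\Big[(H_0-1)^2+|B+G_1+H_1|^2+|C+G_2+H_2|^2\Big]
+\kappa\sum_{j=1}^2\big|G_j-\ii\lambda_j(B+C)\big|^2 .
\end{multline*}
The homogeneous quadratic part of $\cE$ vanishes only if $A=H_0=G_1=G_2=0$ and $B=-C=-H_1=H_2$. Suppose that the real coordinates of $w_1$ and $w_5$ are nonzero. Then $\cE$ is strictly convex on $\{X_1\in\R w_1\}$ and on $\{X_5\in\R w_5\}$. Each $\cS_k(w)$ lies in one of these two subspaces, so all points considered below are regular.

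\emph{Step 1: the helpers.} Fix $(w_1,w_2)$ near the wave of Lemma~\ref{lem:core}. Regress out their broadcasts, that is, minimize $\cE$ over $X_1\in\R w_1$ and $X_2\in\R w_2$. The result is a strictly convex quadratic function of $(X_3,X_4,X_5)$, and $F_3,F_4,F_5$ are exactly its best responses. For any $B$ and $C$, the helpers can make all terms other than $\cE_0$ vanish. The minimizer of this function is therefore
\[
\varphi(w_1,w_2)=\big(\lambda_1\zeta,\ \ \lambda_2\zeta,\ \ (1,-B_0-\lambda_1\zeta,-C_0-\lambda_2\zeta)\big).
\]
Its three blocks are nonzero. By Lemma~\ref{lem:local}, $\varphi$ is an equilibrium of the helpers with a Hurwitz Jacobian, for every $\kappa>0$.

\emph{Step 2: the responses of nodes 1 and 2.} Let $(w_3,w_4,w_5)=\varphi(w_1,w_2)$, and let $\bar X=((A_0,B_0),C_0,\varphi)\in\cS_0(w)$. Node $k\in\{1,2\}$ minimizes
\begin{equation}\label{eq:penalty}
\cE(\bar X+\Delta)=\cE_0(\bar X+\Delta)+\kappa^{-1}|T\Delta|^2+\kappa|T'\Delta|^2
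\end{equation}
over $\Delta\in\cS_k(w)$. Here $T'$ is a fixed linear map, and
\[
T\Delta=(\Delta H_0,\ \Delta B+\Delta G_1+\Delta H_1,\ \Delta C+\Delta G_2+\Delta H_2)\in\R^5 .
\]
We compute the kernel of $T$ on $\cS_k(w)$. The condition $\Delta H_0=0$ forces the whole fifth block of $\Delta$ to vanish. Hence $\Delta B=-\Delta G_1\in\R\lambda_1\zeta$ and $\Delta C=-\Delta G_2\in\R\lambda_2\zeta$.
\begin{itemize}
\item For $k=1$ we also have $\Delta C\in\R c$. Since $c$ is not parallel to $\lambda_2\zeta$, we get $\Delta C=0$. The kernel is two-dimensional, with free parameters $\Delta A\in\R$ and $\Delta B\in\R\lambda_1\zeta$.
\item For $k=2$ we also have $(\Delta A,\Delta B)\in\R(a,b)$. Since $b$ is not parallel to $\lambda_1\zeta$, we get $\Delta A=\Delta B=0$. The kernel is one-dimensional, with free parameter $\Delta C\in\R\lambda_2\zeta$.
\end{itemize}
We have $\dim\cS_1=7$ and $\dim\cS_2=6$, so $T$ is onto in both cases. Moreover, $\cE_0$ is strictly convex along each kernel.

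Choose a basis of $\cS_k(w)$ that depends smoothly on $(w_1,w_2)$, and write $\cE_0(\bar X+\Delta)=\Delta^TM\Delta+2h^T\Delta+\text{const}$ in this basis. With $\pi=T\Delta/\kappa$, the optimality conditions of \eqref{eq:penalty} are
\[
\begin{pmatrix}M+\kappa T'^TT'&T^T\\T&-\kappa I\end{pmatrix}
\begin{pmatrix}\Delta\\ \pi\end{pmatrix}=\begin{pmatrix}-h\\0\end{pmatrix}.
\]
The matrix is invertible at $\kappa=0$, because $T$ is onto and $M$ is positive definite on $\ker T$. The solution is thus smooth in $(w_1,w_2,\kappa)$ up to $\kappa=0$. At $\kappa=0$ it minimizes $\cE_0(\bar X+\Delta)$ over $\ker T$, which gives \eqref{eq:ideal}.

Set $n_1=\frac{133}5$ and $n_2=1$. By Lemma~\ref{lem:core} and persistence, we can fix a small $\kappa>0$ such that the field of nodes 1 and 2, with the helpers held at $\varphi(w_1,w_2)$, has a stable wave.

\emph{Step 3: separating the time scales.} Give the helpers a common rate $n$. On the quotient by rotations, use the coordinates $\xi=(a,s,\log q,\log r)$ and $\chi$, where $\chi$ is $(w_3,w_4,w_5)-\varphi(w_1,w_2)$ rotated by $-\theta$. Then \eqref{eq:flow} takes the form
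\[
\dot\xi=U(\xi,\chi),\qquad\dot\chi=nV(\xi,\chi)+Z(\xi,\chi),
\]
where $U,V,Z$ are smooth and do not depend on $n$, and $V(\xi,0)=0$. Let $(\xi_0,0)$ be the wave from Step 2. There $U=0$, and the partial Jacobians $U_\xi$ and $V_\chi$ are Hurwitz by Steps 2 and 1, respectively.

The Jacobian of $(U,V)$ at this point is block triangular and invertible. The equations $U=0$ and $V+Z/n=0$ therefore have a solution within $O(1/n)$ of $(\xi_0,0)$. At this solution, the Jacobian of the flow is
\[
J_n=\begin{pmatrix}U_\xi+O(1/n)&O(1)\\O(1)&nV_\chi+O(1)\end{pmatrix}.
\]
Let $\Pi_1,\Pi_2\succ0$ solve $\Pi_1U_\xi+U_\xi^T\Pi_1=-I$ and $\Pi_2V_\chi+V_\chi^T\Pi_2=-I$, and let $\Pi=\operatorname{diag}(\Pi_1,\Pi_2)$. The matrix $\Pi J_n+J_n^T\Pi$ has diagonal blocks $-I+O(1/n)$ and $-nI+O(1)$, and bounded off-diagonal blocks. It is negative definite for a large integer $n$, so $J_n$ is Hurwitz. By continuity, $\dot\theta\ne0$ and $b,c\ne0$. Multiplying all rates by 5 makes them integers.
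\end{proof}

Algorithm~\ref{alg} gives all nodes the same step size. The last lemma removes the unequal rates by replacing node $k$ with $n_k$ nodes that observe nearly the same signals. Each copy makes the whole correction on its own, so the group moves $n_k$ times faster. The differences between the copies are then only neutrally stable. We show that weak independent sensor noise damps them, and it also makes $R$ positive definite. The proof is in Appendix~\ref{app:copies}.

\begin{lem}\label{lem:copies}
Let $\cE$ be a nonnegative rotation-invariant quadratic such that \eqref{eq:flow} has a stable wave for the positive integer rates $n_1,\ldots,n_N$. Consider the nodes $(k,j)$, $1\le j\le n_k$, with coordinates $(U_{kj},X_{kj})\in\R\times\R^{m_k}$, and the loss
\[
\tilde\cE=\cE\Big(\sum_jX_{1j},\ldots,\sum_jX_{Nj}\Big)+\rho\sum_{k,j}(U_{kj}-1)^2+\varepsilon\sum_{k,j}|X_{kj}|^2 .
\]
There are $\rho,\varepsilon>0$ such that the flow of $\tilde\cE$ with all rates equal to one has a stable wave. On it, node $(k,j)$ has the filter $(1,w_k/n_k)$, where $w$ can be taken arbitrarily close to the original wave.
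\end{lem}

A stable wave is surrounded by a region that small steps cannot leave. Appendix~\ref{app:main} uses this to prove Theorem~\ref{thm:main}, and shows that the region can be reached even if the first steps are large.

\section{Conclusions}

We studied whether relaxation alone makes simultaneous DANSE converge, and showed that it does not. The failure persists under perturbations of the statistics and of the initialization, and smaller steps do not remove it. Two nodes are always safe. For larger networks, a $Q\times Q$ correction computed from residualized statistics gives global linear convergence.

Our example is obtained through several limits, so it is large and ill-conditioned. We did not compute $N_0$, and we make no claim about how often cycles arise with acoustic data. The smallest network that can fail has at least three nodes, and finding its size is open. It is also open whether rS-DANSE can fail with probability close to one from a random initialization.

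\appendix

\section{Proof of Lemma \ref{lem:copies}}\label{app:copies}

Write the filter of node $(k,j)$ as $(u_{kj},w_{kj})$, and let $\rho>0$ and $\varepsilon\ge0$. Every point with all $u_{kj}\ne0$ is regular. Indeed, the $\rho$ term is strictly convex in the gains and in the node's own coordinate $U_{kj}$, and $\cE$ is strictly convex in each single block. The field is therefore smooth in the filters and in $\varepsilon$, including at $\varepsilon=0$.

Each node chooses $U_{kj}=1$, so $\dot u_{kj}=1-u_{kj}$. These equations contribute the eigenvalue $-1$, and we restrict to $u_{kj}=1$ from now on.

\emph{The response of a copy.} Fix $k$ and abbreviate $v_j=w_{kj}$. Node $(k,j)$ chooses gains on the other groups, gains $g_i$ on the copies $i\ne j$ in its own group, and its own block $X$. Instead of $X$, we let it choose the group total $Y=X+\sum_{i\ne j}g_iv_i$. After minimizing over the gains on the other groups, its objective is, up to a constant,
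\[
(Y-Y_0)^TS(Y-Y_0)+\rho\sum_{i\ne j}(g_i-1)^2+\varepsilon\Big(|X|^2+\sum_{i\ne j}g_i^2|v_i|^2\Big).
\]
Here $S\succ0$ and $Y_0$ depend smoothly on $\varepsilon$ and on the filters of the other groups, and they do not depend on $j$. The optimality conditions are
\[
S(Y-Y_0)+\varepsilon X=0,\qquad \rho(g_i-1)+\varepsilon v_i^T(g_iv_i-X)=0\quad(i\ne j).
\]
Let $\delta=Y_0-\sum_iv_i$, where the sum includes $i=j$. Then $g_i=1+O(\varepsilon)$ and $X=v_j+\delta+O(\varepsilon)$. Substituting back gives
\[
\dot v_j=X-v_j=\delta-\varepsilon S^{-1}(v_j+\delta)+\frac\varepsilon\rho\sum_{i\ne j}v_iv_i^T(v_i-v_j-\delta)+O(\varepsilon^2).
\]
Adding and subtracting the term $i=j$, we obtain
\begin{equation}\label{eq:copy}
\dot v_j=\psi-\varepsilon\Big[S^{-1}v_j+\frac1\rho\Big(\sum_iv_iv_i^T\Big)v_j-\frac1\rho v_jv_j^T\delta\Big]+O(\varepsilon^2),
\end{equation}
where $\psi=\delta+O(\varepsilon)$ does not depend on $j$. By smoothness, the error terms are of the stated order in $C^1$ as well.

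\emph{Synchronized directions.} By symmetry, the subspace on which $w_{kj}=w_k/n_k$ for all $k,j$ is invariant. At $\varepsilon=0$, the totals satisfy $\dot w_k=n_k(Y_0-w_k)$ on this subspace. By strict convexity, the optimal gains within each other group $l$ share one value $g_l$. Hence $Y_0$ is the best response of node $k$ for $\cE$ with the added penalty $\rho\sum_{l\ne k}n_l(g_l-1)^2$.

The original wave is regular, so $Y_0\to F_k$ in $C^1$ near it as $\rho\to0$. Fix $\rho>0$ so small that the wave persists. For this $\rho$, it also persists within the synchronized subspace for all small $\varepsilon\ge0$. It depends smoothly on $\varepsilon$, and we denote its frequency by $\omega_\varepsilon\ne0$.

\emph{Transverse directions.} The remaining eigenvalues belong to the map induced on the deviations $x_j=v_j-\bar v$ from the group means. Linearize \eqref{eq:copy} at the wave. The variations of $\psi$, $S$, $\delta$ and $\sum_iv_iv_i^T$ contribute terms that are common to all $j$, so they drop out of the deviations.

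On the wave, $\delta=\omega_0\Omega\bar v+O(\varepsilon)$, and hence $\bar v^T\delta=O(\varepsilon)$. The map induced by $Df-\omega_\varepsilon\Omega$ on the deviations is therefore
\begin{equation}\label{eq:transverse}
-\omega_\varepsilon\Omega-\varepsilon K+O(\varepsilon^2).
\end{equation}
Here $K$ acts on each deviation in group $k$ by the matrix
\[
S^{-1}+\frac{n_k}{\rho}\,\bar v\bar v^T-\frac{\omega_0}{\rho}\,\bar v(\Omega\bar v)^T ,
\]
evaluated at $\varepsilon=0$.

Suppose that, along a sequence $\varepsilon\downarrow0$, the map \eqref{eq:transverse} has an eigenvalue with a nonnegative real part. Let $x^\varepsilon$ be a unit eigenvector in the complexified space. Since $\Omega$ is skew-symmetric, the real part of the eigenvalue equals $-\varepsilon\operatorname{Re}\big((x^\varepsilon)^HKx^\varepsilon\big)+O(\varepsilon^2)$. A limit point $x$ of $x^\varepsilon$ is then a unit vector with $\operatorname{Re}(x^HKx)\le0$.

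Since $\omega_0\ne0$, the vector $x$ is an eigenvector of $\Omega$, say $\Omega x=\ii\nu x$ with $\nu\in\R$. For each of its components $x_j$, the number
\[
x_j^H\bar v\,(\Omega\bar v)^Tx_j=-\ii\nu\,|\bar v^Tx_j|^2
\]
is purely imaginary. It follows that $\operatorname{Re}(x^HKx)\ge\sum x_j^HS^{-1}x_j>0$, where the sum runs over all groups and copies. This is a contradiction, so \eqref{eq:transverse} is Hurwitz for all small $\varepsilon>0$. \qed

\section{Proofs of Propositions \ref{prop:two} and \ref{prop:repair}}

Both updates commute with invertible changes of the coordinates of each $y_k$. We may therefore assume that $R_{kk}=I$ for all $k$.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
The spectral norm of $R_{12}$ is $\varrho$. The covariances of $y_1$ and $y_2$, each residualized on the other, are $\Sigma_1=I-R_{12}R_{21}$ and $\Sigma_2=I-R_{21}R_{12}$.

For a given $X_2$, the best $X_1$ is $W_1^*-R_{12}(X_2-W_2^*)$, and the remaining loss is $\|X_2-W_2^*\|_{\Sigma_2}^2$. Node 1 may choose $X_2=W_2$, so its optimal choice satisfies $\|X_2-W_2^*\|_{\Sigma_2}\le\|W_2-W_2^*\|_{\Sigma_2}$. Since $R_{21}\Sigma_1R_{12}=R_{21}R_{12}\Sigma_2\preceq\varrho^2\Sigma_2$, we get
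\[
\|F_1(W)-W_1^*\|_{\Sigma_1}\le\varrho\,\|W_2-W_2^*\|_{\Sigma_2}.
\]
The same holds with the nodes exchanged. The claim follows from the triangle inequality in the norm $\|W\|=\max_k\|W_k\|_{\Sigma_k}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
Since $\cS_0\subseteq\cS_k$, the filter $X^0$ minimizes $\|X-X^k\|_R^2$ over $X\in\cS_0$. Minimizing first over the blocks $l\ne k$ leaves $\|X_k-F_k\|_{S_k}^2$. Its minimizer over $X_k\in W_k\R^{Q\times Q}$ is $W_k\Gamma_k$, so $W_k\Gamma_k=X_k^0$. The new filter is thus $X^0+\alpha_t\Delta$, where $\Delta=\sum_kE_k(X^k-X^0)$.

Let $\sigma=\sum_k\|X^k-X^0\|_R^2$. By \eqref{eq:descent}, $\langle X^0-W^*,\Delta\rangle_R=-\sigma$. In addition,
\[
\|\Delta\|_R^2\le\mu_{\max}\sum_k\|X^k-X^0\|_F^2\le\frac{\mu_{\max}}{\mu_{\min}}\,\sigma .
\]
Hence $\cE(X^0+\alpha_t\Delta)\le\cE(X^0)-\alpha_t\sigma$.

Reoptimizing only the $k$-th block of $X^0$ stays in $\cS_k$ and lowers $\cE$ by $\|E_kR(X^0-W^*)\|_F^2$. Therefore
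\[
\sigma=\sum_k\big(\cE(X^0)-\cE(X^k)\big)\ge\|R(X^0-W^*)\|_F^2\ge\mu_{\min}\,\cE(X^0).
\]
Finally, $\cE(X^0)\le\cE(W(t))$ because $W(t)\in\cS_0$.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:local}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The instance.} Apply Lemma~\ref{lem:copies} to the network of Lemma~\ref{lem:five}, and let $N_0=\sum_kn_k$. Each node has at most six channels. For $N>N_0$, add nodes that each have one real coordinate $U$ and contribute $(U-1)^2$ to the loss. They do not affect the other nodes, and their filters satisfy $\dot u=1-u$.

The resulting loss is strictly convex, so it defines an instance with $R\succ0$. The field $f(w)=F(w)-w$ has a stable wave. Every block of $w^*$ has a coordinate equal to one. Since the minimizer $w^*$ is unique, it is invariant under rotations, so its complex coordinates vanish.

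On the wave, at least two nodes have nonzero complex coordinates. For such a node $l$ we have $w_l^*\notin\R w_l$. Hence $w^*\notin\cS_k(w)$, and so $L_k(w)>0$, for every $k$.

\emph{A trapping region.} Take a quadratic Lyapunov function for the equilibrium on the quotient, and pull it back to a smooth function $V$ near the circular orbit of the wave. For small $v>0$, the set $\cK'=\{V\le2v\}$ is compact, and $\nabla V\cdot f\le-\beta V$ on it for some $\beta>0$. We can also assume that on $\cK'$ all blocks are nonzero, $f\ne0$, and all $L_k$ are positive. Let $\cK=\{V\le v\}$.

On $\cK'$, the functions $f$ and $L_k$ are continuous in $(w,R,w^*)$. Hence there are $c_0>0$ and a neighborhood of our instance with the following properties. In every instance of the neighborhood, $R\succ0$ and all blocks of $w^*$ are nonzero. Its field $\tilde f$ is bounded on $\cK$ by a common constant, and
\[
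\nabla V\cdot\tilde f\le-\beta V+\tfrac12\beta v,\qquad\tilde f\ne0,\qquad\min_kL_k\ge c_0\qquad\text{on }\cK .
\]
For $w\in\cK$ and uniformly small $\alpha$, the segment from $w$ to $w+\alpha\tilde f(w)$ lies in $\cK'$. Taylor's theorem then gives, for a constant $K_0$,
\[
V\big(w+\alpha\tilde f(w)\big)\le(1-\alpha\beta)V(w)+\tfrac12\alpha\beta v+K_0\alpha^2 .
\]
The right-hand side is at most $v$ if $\alpha\beta\le1$ and $K_0\alpha\le\beta v/2$. Thus there is an $\bar\alpha>0$ such that no step of size at most $\bar\alpha$ leaves $\cK$.

\emph{Reaching the region.} Fix an instance in the neighborhood and $\alpha\in(0,1)$. Let $\mathcal W$ be the set of filters with no zero block. We claim that, for every nonempty open set $\mathcal O\subseteq\R^m$, the open set
\[
\{w\in\mathcal W:\ (1-\alpha)w+\alpha F(w)\in\mathcal O\}
\]
is nonempty.

Since $F$ can be discontinuous where a block vanishes, we pass to a larger space. Let $\mathcal B$ be the set of pairs $(\ell,w)$ such that each $\ell_k$ is a line through the origin in $\R^{m_k}$ and $w_k\in\ell_k$. This is a smooth $m$-dimensional manifold without boundary, and $\mathcal W$ is a dense open subset of it. The best responses depend only on the lines, and $R\succ0$, so $F$ extends to a smooth bounded map on $\mathcal B$. The homotopy
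\[
\Psi_\tau(\ell,w)=(1-\tau)w+\tau F(\ell),\qquad0\le\tau\le\alpha,
\]
is therefore a proper map from $[0,\alpha]\times\mathcal B$ to $\R^m$.

Suppose that $\Psi_\alpha$ misses $\mathcal O$. By Sard's theorem, the homotopy has a regular value $p\in\mathcal O\cap\mathcal W$. The map $\Psi_0$ is a diffeomorphism over $\mathcal W$. The preimage of $p$ under the homotopy is then a compact one-dimensional manifold with exactly one boundary point, which is impossible. Hence $\Psi_\alpha^{-1}(\mathcal O)$ is a nonempty open subset of $\mathcal B$. It meets the dense set $\mathcal W$, which proves the claim.

Choose $t_0$ such that $\alpha_t\le\bar\alpha$ for all $t\ge t_0$. Apply the claim $t_0$ times, backward in time, starting from the interior of $\cK$. This gives a nonempty open set of initializations for which $w(t_0)\in\cK$. For them, $w(t)\in\cK$ for all $t\ge t_0$, which proves \eqref{eq:fail}.

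Finally, suppose that $w(t)\to w_\infty$. Then $w_\infty\in\cK$, so $\tilde f(w_\infty)\ne0$. For all large $t$,
\[
\big(w(t+1)-w(t)\big)\cdot\tilde f(w_\infty)\ge\tfrac12\alpha_t|\tilde f(w_\infty)|^2 .
\]
Summing over $t$ gives $\sum_t\alpha_t<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Take an instance of Theorem~\ref{thm:main} with $N=N_0$, and let $\mathcal O$ be its open set of initializations for the given step sizes. We add signals that change the local filters but are regressed out once the nodes communicate.

Let $\xi\sim\mathcal N(0,\eta I_m)$ be independent of $(y,d)$. Replace $y$ by $y+\xi$ and $d$ by $d+\eta^{-1}h^T\xi$, where $h\in\R^m$. Add $m$ new nodes, each of which observes one coordinate of $\xi$. The joint covariance is positive definite. With $Z\in\R^m$ denoting the coordinates of the new nodes, the excess error is
\[
\cE(X)+\eta\,|X+Z-h/\eta|^2 .
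\]
The local filter of an old node $k$ is $(R_{kk}+\eta I)^{-1}\big((Rw^*)_k+h_k\big)$. The local filters of the new nodes are the entries of $h/\eta$. Since $\mathcal O$ is open, we can choose $h$ with no zero entry such that the local filters of the old nodes lie in $\mathcal O$ for all small $\eta>0$.

As long as the scalar filters of the new nodes are nonzero, every node can choose $Z$ freely. The old nodes then have the same best responses and errors as before. The best responses of the new nodes are the entries of $h/\eta-X^0$, and their errors equal $L_0\ge\min_kL_k$.

We have $\|X^0\|_R\le\|w^*\|_R$. For small $\eta$, the entries of $h/\eta-X^0$ therefore always have the signs of the entries of $h$. By induction, the filters of the new nodes never vanish. The old nodes thus follow the trajectory of Theorem~\ref{thm:main}, and \eqref{eq:fail} holds for all nodes.
\end{proof}

\begin{thebibliography}{99}

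\bibitem[Bertrand and Moonen(2010a)]{BM10a}
A.~Bertrand and M.~Moonen. Distributed adaptive node-specific signal estimation in fully connected sensor networks, Part I: Sequential node updating. \emph{IEEE Transactions on Signal Processing}, 58(10):5277--5291, 2010a.

\bibitem[Bertrand and Moonen(2010b)]{BM10b}
A.~Bertrand and M.~Moonen. Distributed adaptive node-specific signal estimation in fully connected sensor networks, Part II: Simultaneous and asynchronous node updating. \emph{IEEE Transactions on Signal Processing}, 58(10):5292--5306, 2010b.

\bibitem[Didier et~al.(2022)]{Didier23}
P.~Didier et~al. Sampling rate offset estimation and compensation for distributed adaptive node-specific signal estimation in wireless acoustic sensor networks. arXiv:2211.02489, 2022.

\bibitem[Didier et~al.(2025)]{Didier25}
P.~Didier et~al. Fast-converging distributed signal estimation in topology-unconstrained wireless acoustic sensor networks. arXiv:2506.02797, 2025.

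\bibitem[Doclo et~al.(2009)]{Doclo09}
S.~Doclo, M.~Moonen, T.~Van den Bogaert, and J.~Wouters. Reduced-bandwidth and distributed MWF-based noise reduction algorithms for binaural hearing aids. \emph{IEEE Transactions on Audio, Speech, and Language Processing}, 17(1):38--51, 2009.

\bibitem[Frisch and Waugh(1933)]{FW33}
R.~Frisch and F.~V. Waugh. Partial time regressions as compared with individual trends. \emph{Econometrica}, 1(4):387--401, 1933.

\bibitem[Kokotovi\'c et~al.(1986)]{KKO86}
P.~Kokotovi\'c, H.~K. Khalil, and J.~O'Reilly. \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.

\bibitem[Milnor(1965)]{Milnor65}
J.~Milnor. \emph{Topology from the Differentiable Viewpoint}. University Press of Virginia, 1965.

\bibitem[Monderer and Shapley(1996)]{MS96}
D.~Monderer and L.~S. Shapley. Fictitious play property for games with identical interests. \emph{Journal of Economic Theory}, 68(1):258--265, 1996.

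\bibitem[Musluoglu and Bertrand(2022)]{MB22}
C.~A. Musluoglu and A.~Bertrand. A distributed adaptive algorithm for node-specific signal fusion problems in wireless sensor networks. arXiv:2211.01411, 2022.

\bibitem[Shapley(1964)]{Shapley64}
L.~S. Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}, pages 1--28. Princeton University Press, 1964.

\bibitem[Shitrit and Bistritz(2026)]{SB26}
S.~Shitrit and I.~Bistritz. Cordial learning: Distributed training with correlated data. arXiv preprint, October 2026.

\bibitem[Szurley et~al.(2017)]{Szurley17}
J.~Szurley, A.~Bertrand, and M.~Moonen. Topology-independent distributed adaptive node-specific signal estimation in wireless sensor networks. \emph{IEEE Transactions on Signal and Information Processing over Networks}, 3(1):130--144, 2017.

\end{thebibliography}

\end{document}
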